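# A Short Proof of the Minimax Theorems for Continuous Functionals

Claude

*Autonomous unpublished manuscript*

**Summary.** – *The Ljusternik-Schnirelman and saddle point theorems of Degiovanni and Marzocchi concern continuous functionals on complete metric spaces, under the Palais-Smale condition for the weak slope. They are proved here, with the original hypotheses, by means of a maximal open set, Ekeland's principle and a single local deformation.*

## 1. – Introduction.

Minimax methods apply to functionals which are merely continuous, once the norm of the differential is replaced by the weak slope of Degiovanni and Marzocchi [8]. The main results of that paper are a Ljusternik-Schnirelman theorem on complete metric spaces [8, Theorem (3.7)], two companion multiplicity theorems [8, Theorems (3.9) and (3.10)] and a saddle point theorem [8, Theorem (3.12)]. Related theories were developed independently in [13, 14].

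The weak slope provides only a deformation near one point and for a short time. The difficulty is to draw a global conclusion from it, and we know of two ways in which this has been done.

In [8], following [17, 18], Ekeland's principle is applied in a space of compact sets with the Hausdorff metric, or in a space of maps. Finitely many local deformations are glued, by a partition of unity and an induction. The result is then used to estimate the weak slope of a maximum functional on each auxiliary space.

In [7] a deformation theorem is proved first, by gluing a locally finite family of local deformations and prolonging the resulting one. General and quantitative versions are given in [5, 6]; see [16] for a recent use of this approach.

Our purpose is to show that no gluing, prolongation or auxiliary space is needed. We prove the four theorems in their full generality (see Theorems (4.2), (4.4), (4.5) and (4.6)), deducing them from one minimax principle, Theorem (3.3). Principles of this type are well known (compare [5, 6, 11]), and the counting arguments with the category are classical. Our contribution is the proof of the principle.

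The argument runs as follows. We enlarge the sublevel $\{f<c\}$ to an open set which is maximal subject to two requirements: it is a lower set for the order of Bishop-Phelps and Brøndsted [3, 4], and it contains no member of the minimax class. Then we apply Ekeland's principle to $f$ on the complement. The point so obtained has small weak slope, for otherwise one local deformation would show that the open set can be enlarged further.

This has some antecedents. The complement of our open set is a dual set in the sense of [11, 12], although there the dual set is among the data. For smooth functionals, critical points are found in [2, 15] by minimizing on the boundary of an open set invariant under a descending flow. Here no flow is available, and maximality takes its place, somewhat as in Perron's method. We have not met this use of a maximal set in the literature.

The only results taken for granted are Zorn's lemma and Ekeland's principle; from [8] we borrow only definitions. The proof is not constructive, and it does not provide the deformations of whole sublevels given in [7], which are needed in Morse theory.

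Section 2 contains the definitions and the local deformation, and section 3 the minimax principle. The theorems of [8] are derived in section 4.

## 2. – Weak slope and local pushes.

In the whole paper $(X,d)$ is a metric space and $f\colon X\to\mathbb R$ is a continuous function. We write $B(u,\delta)$ for the open ball and $s^+=\max\{s,0\}$.

(2.1) DEFINITION (see [8]). – The *weak slope* $|df|(u)\in[0,+\infty]$ is the least upper bound of the numbers $\sigma\ge0$ for which one can find $\delta>0$ and a continuous $\mathcal H\colon B(u,\delta)\times[0,\delta]\to X$ satisfying, for all $v$ and $t$,

$$d(\mathcal H(v,t),v)\le t,\qquad f(\mathcal H(v,t))\le f(v)-\sigma t .$$

(2.2) DEFINITION (see [8]). – The zeros of $|df|$ are the *critical points* of $f$. For $c\in\mathbb R$ we put

$$K_c=\{u\in X:\ |df|(u)=0,\ f(u)=c\},$$

and we call $c$ a *critical value* if $K_c\ne\emptyset$. The *Palais-Smale condition* $(PS)_c$ requires that every sequence $(u_n)$ with $f(u_n)\to c$ and $|df|(u_n)\to0$ have a convergent subsequence.

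(2.3) PROPOSITION. – *If $(PS)_c$ holds, every such sequence has a subsequence converging to a point of $K_c$. In particular, $K_c$ is compact.*

PROOF. – If $\sigma,\delta,\mathcal H$ are as in Definition (2.1) at $u$, the restrictions of $\mathcal H$ show that $|df|\ge\sigma$ on $B(u,\delta/2)$. Hence $|df|$ is lower semicontinuous, and both claims follow. ■

Suppose now that $0<\sigma<|df|(u)$. Take $\delta$ and $\mathcal H$ as in Definition (2.1) and put

$$\theta(v)=\left(\frac\delta2-d(v,u)\right)^+ .$$

For a continuous function $\lambda$ on $X$ with $0\le\lambda\le\theta$, define $\eta_\lambda\colon X\to X$ by

$$\eta_\lambda(v)=\begin{cases}\mathcal H(v,\lambda(v))&\text{if } v\in B(u,\delta),\\ v&\text{if } d(v,u)>\delta/2.\end{cases}$$

The two formulas are given on open sets and agree on the overlap, because $\mathcal H(v,0)=v$. So $\eta_\lambda$ is continuous. For the same reason $(v,s)\mapsto\eta_{s\lambda}(v)$, $0\le s\le1$, is a homotopy from the identity to $\eta_\lambda$. Moreover

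$$(2.4)\qquad \forall v\in X:\quad d(\eta_\lambda(v),v)\le\lambda(v),\qquad f(\eta_\lambda(v))\le f(v)-\sigma\lambda(v).$$

(2.5) DEFINITION. – Any map $\eta=\eta_\theta$ obtained in this way is called a *push* at $u$ of rate $\sigma$.

By (2.4), such a push satisfies

$$(2.6)\qquad \eta(u)\ne u,\qquad \forall v\in X:\quad f(\eta(v))+\sigma d(\eta(v),v)\le f(v).$$

(2.7) DEFINITION. – Let $\sigma>0$. A set $W\subseteq X$ is *$\sigma$-lower* if

$$v\in W,\quad f(w)+\sigma d(w,v)\le f(v)\quad\Longrightarrow\quad w\in W .$$

Every set $\{f<b\}$ is $\sigma$-lower. By the triangle inequality, so is every set $\{v: f(v)+\sigma d(v,u)<b\}$. Unions of $\sigma$-lower sets are $\sigma$-lower. Finally, by (2.6), a push of rate $\sigma$ maps each $\sigma$-lower set into itself.

## 3. – A minimax principle.

We use Ekeland's principle [1, 9] in the following form.

(3.1) THEOREM. – *Let $F$ be a complete metric space and let $f\colon F\to\mathbb R$ be continuous and bounded below. Given $u_0\in F$ and $\tau>0$, there is $u\in F$ with*

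$$f(u)+\tau d(u,u_0)\le f(u_0),\qquad \forall v\in F:\ f(v)\ge f(u)-\tau d(v,u).$$

(3.2) DEFINITION. – A family $\Gamma$ of non-empty compact subsets of $X$ is *stable* if $\eta(A)\in\Gamma$ for every $A\in\Gamma$ and every push $\eta$.

(3.3) THEOREM. – *Let $X$ be complete, let $\Gamma$ be a stable family and let $c\in\mathbb R$ satisfy $\max_A f\ge c$ for all $A\in\Gamma$. Let $K\in\Gamma$ and $r,\sigma>0$ satisfy $\max_K f<c+r\sigma$.*

*Then there is $u\in X$ with*

$$c\le f(u)<c+r\sigma,\qquad d(u,K)<r,\qquad |df|(u)\le\sigma .$$

PROOF. – Consider the open $\sigma$-lower sets which contain $\{f<c\}$ and contain no member of $\Gamma$. The set $\{f<c\}$ is one of them. So is the union of any non-empty chain of them, since a compact set covered by a chain of open sets lies in one of these sets. By Zorn's lemma there is a maximal such set $W$.

The set $F=X\setminus W$ is closed, it contains a point $u_0$ of $K$, and $f\ge c$ on $F$. Choose $\tau\in\,]0,\sigma[$ with $f(u_0)<c+r\tau$, and let $u\in F$ be given by Theorem (3.1). The first inequality there yields $c\le f(u)<c+r\sigma$ and $d(u,u_0)<r$. If we put

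$$g(v)=f(v)+\sigma d(v,u)-f(u),$$

the second one reads

$$(3.4)\qquad \forall v\in X\setminus W:\quad g(v)\ge(\sigma-\tau)\,d(v,u).$$

Suppose that $|df|(u)>\sigma$, and let $\eta$ be a push at $u$ of rate $\sigma$. By (2.6) we have $g(\eta(u))\le0$ and $\eta(u)\neq u$, so (3.4) forces $\eta(u)\in W$. Since $W$ is open, there is $\rho>0$ with $\eta(B(u,\rho))\subseteq W$.

The set

$$W'=W\cup\{g<(\sigma-\tau)\rho\}$$

is open and $\sigma$-lower, and it is strictly larger than $W$ because it contains $u$. By maximality, $W'$ contains some $A\in\Gamma$. On the other hand $W'\subseteq W\cup B(u,\rho)$ by (3.4), and $\eta$ maps both $W$ and $B(u,\rho)$ into $W$. Thus $W$ contains $\eta(A)$, which belongs to $\Gamma$. This contradicts the choice of $W$. ■

## 4. – Critical points of continuous functionals.

As in [8], the category is that of Fox [10]. Thus $\operatorname{cat}_X A$ is the least number of open sets, each contractible in $X$, needed to cover $A$. It is $0$ for $A=\emptyset$ and $+\infty$ if there is no finite cover.

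By its definition, the category is monotone and subadditive, and a set of finite category lies in an open set of the same category. Furthermore

$$\operatorname{cat}_X\eta(A)\ge\operatorname{cat}_X A$$

whenever $\eta\colon X\to X$ is homotopic to the identity. Indeed, if $U$ is open and contractible in $X$, then so is $\eta^{-1}(U)$, whose inclusion in $X$ is homotopic to a map with values in $U$.

Therefore, for every $h\ge1$, the family

$$\Gamma_h=\{A\subseteq X:\ A\text{ is compact},\ \operatorname{cat}_X A\ge h\}$$

is stable. We put

$$c_h=\inf_{A\in\Gamma_h}\max_A f,\qquad N=\sup\{\operatorname{cat}_X A:\ A\subseteq X\text{ is compact}\}.$$

The sequence $(c_h)$ is non-decreasing, and $c_h<+\infty$ exactly when $h\le N$.

(4.1) LEMMA. – *Let $X$ be complete and $c\in\mathbb R$. Assume that $(PS)_c$ holds and that $k=\operatorname{cat}_X K_c$ is finite.*

*Then there is $\varepsilon>0$ such that no $h\geq1$ satisfies $c-\varepsilon<c_h\le c_{h+k}<c+\varepsilon$.*

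PROOF. – Let $U\supseteq K_c$ be open with $\operatorname{cat}_X U=k$. If the claim fails, for each $n\ge1$ there are $h\geq 1$ and $A\in\Gamma_{h+k}$ with

$$c_h>c-n^{-2},\qquad \max_A f<c+n^{-2}.$$

By subadditivity $A\setminus U\in\Gamma_h$. Apply Theorem (3.3) to $\Gamma_h$ at the level $c-n^{-2}$, with $K=A\setminus U$, $r=1/n$ and $\sigma=2/n$. We obtain $u_n$ with

$$|f(u_n)-c|\le n^{-2},\qquad d(u_n,X\setminus U)<1/n,\qquad |df|(u_n)\le2/n .$$

By Proposition (2.3), a subsequence converges to a point of $K_c$. That point also lies in the closed set $X\setminus U$, which is impossible. ■

The Ljusternik-Schnirelman theorem [8, Theorem (3.7)] is an immediate consequence.

(4.2) THEOREM. – *Let $X$ be complete and let $h,m\ge1$. Assume that $c_h=\dots=c_{h+m-1}$ is a real number $c$ and that $(PS)_c$ holds.*

*Then $\operatorname{cat}_X K_c\ge m$; in particular $K_c\neq\emptyset$.*

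PROOF. – If $k=\operatorname{cat}_X K_c\le m-1$, then $c_h=c_{h+k}=c$, contrary to Lemma (4.1). ■

We turn to [8, Theorems (3.9) and (3.10)], which involve a local condition on the space.

(4.3) DEFINITION (see [8]). – The space $X$ is *weakly locally contractible* if each of its points has a neighbourhood which is contractible in $X$.

In such a space compact sets have finite category, and a set of category at least $m$ has at least $m$ points.

(4.4) THEOREM. – *Let $X$ be complete and weakly locally contractible. Assume that $f$ is bounded below and that $(PS)_c$ holds whenever $c\le f(v)$ for some $v\in X$.*

*Then $f$ has at least $N$ critical points (infinitely many, if $N=+\infty$).*

PROOF. – Let $n$ be an integer with $1\le n\le N$, and take $A\in\Gamma_n$. The numbers $c_1,\dots,c_n$ lie between $\inf_X f$ and $\max_A f$, so they are real and the Palais-Smale condition holds at each of them. If a value $c$ occurs $m$ times in this list, $K_c$ has at least $m$ points by Theorem (4.2). Summing over the distinct values, we find $n$ critical points. ■

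(4.5) THEOREM. – *Under the assumptions of Theorem (4.4), let $N=+\infty$.*

*Then $f$ has no maximum and $\sup_h c_h=\sup_X f$. Moreover, there are critical points $u_h$ with $f(u_h)\to\sup_X f$.*

PROOF. – As in the previous proof, every $c_h$ is a critical value. Put $c=\sup_h c_h$, so that $c_h\to c\le\sup_X f$. It remains to show that $f(v)<c$ for all $v\in X$.

If not, $c$ is real and $(PS)_c$ holds. Then $K_c$ is compact, hence of finite category $k$. Since both $c_h$ and $c_{h+k}$ tend to $c$, this contradicts Lemma (4.1). ■

Our last result is the saddle point theorem [8, Theorem (3.12)]. As in the original statement, the level $c$ is allowed to coincide with $\max_S(f\circ\psi)$.

(4.6) THEOREM. – *Let $X$ be complete, let $(D,S)$ be a compact pair and let $\psi\colon S\to X$ be continuous. Assume that the set $\Phi$ of continuous extensions $\varphi\colon D\to X$ of $\psi$ is not empty and that*

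$$\forall\varphi\in\Phi:\quad \max_D(f\circ\varphi)>\max_S(f\circ\psi).$$

*If $(PS)_c$ holds at the real level $c=\inf_{\varphi\in\Phi}\max_D(f\circ\varphi)$, then $K_c\ne\emptyset$.*

PROOF. – Let $a=\max_S(f\circ\psi)$; if $S$ is empty, let $a$ be any real number less than $c$. Put $f^a=\{f\le a\}$ and

$$\Gamma=\{A\subseteq X:\ A\text{ is compact and }\varphi(D)\subseteq A\cup f^a\text{ for some }\varphi\in\Phi\}.$$

For such $A$ and $\varphi$, the maximum of $f$ on $\varphi(D)$ exceeds $a$, so it is attained at a point of $A$. Hence $A\ne\emptyset$ and $\max_A f\ge c$.

To see that $\Gamma$ is stable, take $A$ and $\varphi$ as above and a push $\eta=\eta_\theta$ of rate $\sigma$. Put

$$\lambda=\min\left\{\theta,\ \frac{(f-a)^+}{\sigma}\right\}.$$

The map $\eta_\lambda$ fixes every point of $f^a\supseteq\psi(S)$, so $\eta_\lambda\circ\varphi\in\Phi$. If $\lambda(v)=\theta(v)$, then $\eta_\lambda(v)=\eta(v)$. Otherwise (2.4) gives

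$$f(\eta_\lambda(v))\le f(v)-(f(v)-a)^+\le a .$$

It follows that $\eta_\lambda(\varphi(D))\subseteq\eta(A)\cup f^a$, whence $\eta(A)\in\Gamma$.

Now, for each $n\ge1$, choose $\varphi\in\Phi$ with $\max_D(f\circ\varphi)<c+n^{-2}$. Theorem (3.3), with $K=\varphi(D)\in\Gamma$ and $r=\sigma=1/n$, gives $u_n$ with

$$c\le f(u_n)<c+n^{-2},\qquad |df|(u_n)\le1/n .$$

By Proposition (2.3), $K_c\ne\emptyset$. ■
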